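# AN INTEGRAL TEST FOR THE RATE OF CONVERGENCE OF WEIGHTED EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

For weights bounded away from zero, Brownian bridge approximations give the rate $n^{-1/2}\log n$ for the distribution functions of weighted suprema of the uniform empirical and quantile processes. We determine how much continuity of the weight removes the logarithm. The one-sided suprema converge at rate $n^{-1/2}$, at every positive level and for all strictly positive weights on $[0,1]$ with modulus of continuity $O(\omega)$, if and only if $\int_0^1\omega^3(h)h^{-5/2}dh<\infty$. When $\omega(h)=O(h^{1/2})$, the worst error has the exact order $n^{-1/2}(1+\int_{1/n}^1\omega^3(h)h^{-5/2}dh)$. For a class of lacunary weights we also find the leading term of the error, with its constant.

*Key words and phrases.* Weighted empirical and quantile processes, boundary crossing, Berry–Esseen bounds, integral tests, heat equation, lacunary series.

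## 0. Introduction.

Take $n$ independent uniform-$(0,1)$ random variables, with right-continuous empirical distribution function $G_n$ and left-continuous empirical quantile function $U_n$, where $U_n(0)=U_n(0+)$. Write

$$\alpha_n(s)=n^{1/2}(G_n(s)-s),\qquad u_n(s)=n^{1/2}(s-U_n(s)),\qquad 0\le s\le1,$$

and let $\xi_n$ stand for either process. Komlós, Major, and Tusnády (1975) for $\alpha_n$, and M. Csörgő and Révész (1978) for $u_n$, constructed Brownian bridges $B_n$ such that

$$P\{\sup|\xi_n-B_n|>Cn^{-1/2}\log n\}\le C/n.\tag{0.1}$$

M. Csörgő, S. Csörgő, Horváth, and Mason (1986) sharpened these approximations near 0 and 1. They deduced (their Theorem 4.2.3) that, for positive weights $w$ monotone near the endpoints, $\sup|\alpha_n|/w$ has its Brownian bridge limit exactly when $w$ passes an integral test at the endpoints. Unlike their predecessors, they need no continuity of $w$. We show that continuity returns when one asks for the rate of convergence, and that for one-sided suprema it is governed by a second integral test.

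Let $B$ be a Brownian bridge. With inequalities between functions understood on $[0,1]$, put

$$\Delta(\xi_n;w_1,w_2)=P\{-w_1\le\xi_n\le w_2\}-P\{-w_1\le B\le w_2\},$$

and $\Delta(\xi_n;w)=\Delta(\xi_n;\infty,w)$. If the boundaries are bounded away from zero, then (0.1) and Fact 1 below give

$$\Delta(\xi_n;w_1,w_2)=O(n^{-1/2}\log n).\tag{0.2}$$

For a constant one-sided boundary the true order is $n^{-1/2}$ [Smirnov (1944)]. For partial sums, Nagaev (1970) and Sakhanenko (1974) proved the rate $n^{-1/2}$ for Lipschitz boundaries, and Borovkov (1982) treated sums at renewal epochs under the same condition. Keener (2013) computed corrections of order $n^{-1/2}$ for smooth boundaries by means of the heat equation. We know of no earlier determination of the regularity that this rate requires.

By a *modulus* we mean a concave nondecreasing function $\omega>0$ on $(0,1]$ with $\omega(0+)=0$. We say that $w$ has modulus $\omega$ if $|w(s)-w(t)|\le\omega(|s-t|)$ for $s\ne t$. Set

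$$I_n(\omega)=\int_{1/n}^1\Big(\frac{\omega(h)}{h^{1/2}}\Big)^3\frac{dh}{h}.$$

In Section 1 we reduce both processes to a problem about $B$ alone. In Section 2 we prove that $\log n$ in (0.2) can be replaced by $1+I_n(\omega)$ for strictly positive boundaries with a modulus $\omega(h)=O(h^{1/2})$. In Section 3 we construct, for every such $\omega$, a one-sided boundary that attains this order for all large $n$. The integral test follows in Section 4. For example, the modulus $h^{1/2}(\log(1/h))^{-\beta}$ guarantees the rate $n^{-1/2}$ if and only if $\beta>1/3$.

The cube comes from the identity (2.6), which disposes of the terms that are linear or quadratic in the roughness of the boundary. Several other ingredients are classical. Inserting a solution of the heat equation into a discrete generator goes back to Kolmogorov and Petrovski. The coefficient $1/3$ in Section 1 is the skewness correction of Wilson and Hilferty (1931). Lemma 1.1 uses familiar arguments for caloric functions in graph domains [cf. Athanasopoulos, Caffarelli, and Salsa (1996)]. Cubic fluxes, and lacunary examples showing their sharpness, also occur in Onsager's problem [Constantin, E, and Titi (1994), Eyink (1994)].

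Throughout, $\nu=n^{-1/2}$ and $M\ge5$ is a fixed bound. Unless otherwise indicated, the positive constants $c,C$, and those implied by $O$ and $\asymp$ in the proofs, depend only on $M$. We enlarge $M$ when necessary, and we may assume that $n$ is large.

## 1. Reduction to a Brownian bridge in a sheared corridor.

Put $\gamma=1/10$. A *gauge* is a function $\varepsilon$ on $(0,1]$ such that

$$r^\gamma\le\varepsilon(r)\le M,\qquad \varepsilon(r)\le\max(r/r',r'/r)^\gamma\,\varepsilon(r').$$

A function $g\in C^\infty(\mathbb R)$ is a *regular curve* with gauge $\varepsilon$ if $1/M\le|g|\le M$, if $g'(t)=0$ for $|t|\ge M$, and if

$$|g(t)-g(t')|\le r\varepsilon(r)\quad\text{whenever }|t-t'|\le r^2\le1.$$

A *corridor* is a set $\Omega=\{(t,x):g_-(t)<x<g_+(t)\}$, where $g_-<0<g_+$ are regular curves. One of the two may be infinite. Write $\Phi(\Omega)=P\{g_-\le B\le g_+\}$.

If $|\tau|\le1$ and $|\tau g'|\le\frac12$, the shear $(t,x)\mapsto(t+\tau x,x)$ maps the graph of $g$ onto that of the curve $g^\tau$ defined by

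$$g^\tau(t+\tau g(t))=g(t).\tag{1.1}$$

This curve is regular, with gauge $2\varepsilon$ and with $M$ doubled. The sheared corridor is denoted by $\Omega^\tau$.

**THEOREM 1.1.** *If the finite boundaries of a corridor $\Omega$ satisfy $|g_\pm'|\le1/(2\nu)$, then*

$$P\{g_-\le\alpha_n\le g_+\}=\Phi(\Omega^{\nu/3})+O(\nu),$$

$$P\{g_-\le u_n\le g_+\}=\Phi(\Omega^{-2\nu/3})+O(\nu).$$

We need two known facts and two lemmas. Let $H=\partial_t+\frac12\partial_x^2$.

**FACT 1** (Borell, 1974). *Gaussian measures are log-concave. In particular, $D(a)=P\{-w_1-a\le B\le w_2+a\}$ is log-concave in $a$.*

If $w_1,w_2\ge1/M$, then $D(-1/(2M))\ge c$, so $D$ has Lipschitz constant at most $C$ on $a\ge-1/(4M)$. If also $w_2\le M$, then $D(0)\le1-c$, while $D(a)\to1$ uniformly as $a\to\infty$. Hence $D'(0)\ge c$ whenever this derivative exists.

**FACT 2** [cf. Lieberman (1996)]. *If $H\varphi=0$ on $[t,t+r^2]\times[x-r,x+r]$, then*

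$$|\partial_t^i\partial_x^j\varphi(t,x)|\le C_{ij}r^{-2i-j}\sup|\varphi|.$$

*If also $\varphi\ge0$, then for $0<\theta<\frac12$ Harnack's inequality $\varphi(t',x')\le C_\theta\varphi(t,x)$ holds whenever $\theta\le(t'-t)/r^2\le1-\theta$ and $|x'-x|\le(1-\theta)r$.*

We also use the maximum principle, Hopf's lemma, and the smoothness of a solution up to a smooth boundary on which it vanishes.

Consider a Wiener process killed on leaving $\Omega$. Let $p(t,x)$ be its transition density from $(0,0)$ to $(t,x)$, and $v(t,x)$ that from $(t,x)$ to $(1,0)$. Set $p=0$ for $t\le0$ and $v=0$ for $t\ge1$. Away from the two poles,

$$p_t=\tfrac12p_{xx},\qquad Hv=0,$$

and $\Phi(\Omega)=(2\pi)^{1/2}v(0,0)$.

Local statements are made for the lower boundary $g=g_-$. Reflection gives them for the upper one. Put $\delta=x-g(t)$ and $\delta_0=1/(8M)$. By smoothing $g$ on a fixed scale, choose a smooth function $0\le\chi_1\le1$ that equals 1 for $\delta\le\delta_0/2$, vanishes for $\delta\ge\delta_0$, and has derivatives bounded in terms of $M$.

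**LEMMA 1.1.** *There is a smooth function $V$ on $\{\delta\ge0\}$, with $HV=0$, $V_x>0$, and $V=0$ on $\{\delta=0\}$, that has the following properties.*

(a) *$V\asymp\delta V_x$, and $V_x\asymp1$ when $\delta\asymp1$. The values of $V_x$ are comparable at any two points whose $\delta$'s are comparable and whose times differ by $O(\delta^2)$.*

(b) *For $\varphi=v$ or $\varphi=V$, $t\ge-5$, and $0<\delta\le2\delta_0$,*

$$|\varphi|\le C\delta V_x,\qquad|\varphi_x|\le CV_x,\qquad|\partial_x^j\varphi|\le C\varepsilon(\delta)\delta^{1-j}V_x\quad(2\le j\le8).$$

**LEMMA 1.2.** *For $0<y\le\delta_0/4$ there is a smooth $F_y\ge0$ on $\{\delta\ge0\}$, vanishing for $\delta=0$ and for $\delta\ge\delta_0$, such that $F_y\ge cV$ for $\delta\le2y$ and*

$$HF_y\le-cy^{-1}V_x\,1\{y\le\delta\le2y\}+Cy,\tag{1.2}$$

$$|\partial_t^i\partial_x^jF_y|\le C\min(\delta,y)\,\delta^{-2i-j}V_x\qquad(0\le i+j\le4).\tag{1.3}$$

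Both lemmas are proved in the Appendix. Reversing time gives a function $V^*$ that plays the same role for $p$.

**PROOF OF THEOREM 1.1.** Let $\Pi$ be a Poisson process of rate $n$, and put

$$X(s)=\nu(\Pi(s)-ns),\qquad Z(s)=(s+\nu X(s)/3,\ X(s)).$$

Fill in the jumps of $Z$ by line segments. Given $\Pi(1)=n$, a point $(t,x)$ of this path, run up to $s=1$, corresponds to the point $(t-\nu x/3,\ t+2\nu x/3)$ of the completed graph of $G_n$. As a function of the first of these coordinates $x$ traces $\alpha_n$, and as a function of the second it traces $u_n$. Thus the event in question is that the path stays in the closure of $\Omega^\tau$, with $\tau=\nu/3$ or $\tau=-2\nu/3$, respectively.

Return to the unconditioned process. Let $\sigma$ be the first $s$ at which the filled path leaves that closure, truncated at 2. Obtain $\Omega'$ by moving each boundary of $\Omega^\tau$ outwards by $K\nu$, where $K$ is a large constant. In this proof $v,V,\delta$, and $F_y$ refer to $\Omega'$. Before $\sigma$ we have $\delta\ge K\nu$. At an exit through the lower boundary, $K\nu/2\le\delta\le2K\nu$.

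The generator of $Z$ is

$$L\varphi=\nu^{-2}\{\varphi(t+\nu^2/3,x+\nu)-\varphi(t,x)\}+\tfrac23\varphi_t-\nu^{-1}\varphi_x.$$

Suppose that $\delta\ge\nu$ and that $|\partial_t^i\partial_x^j\varphi|\le A\delta^{-2i-j}$ along the jump, for $i+j\le4$. Taylor's formula gives

$$L\varphi=H\varphi+\tfrac\nu3\partial_xH\varphi+O(\nu^2A\delta^{-4})=H\varphi+O(\nu A\delta^{-3}).\tag{1.4}$$

For $y=2^lK\nu\le2\delta_0$, $l=0,1,\dots$, let

$$A(y)=y^{-2}E\int_0^\sigma(V_x1\{y\le\delta<2y\})(Z(s))\,ds,$$

and let $A^*$ be the largest of these finitely many numbers. If $y>\delta_0/4$, then $A(y)\le C$. Otherwise Dynkin's formula, with (1.2)–(1.4) and $F_y(0,0)=0$, gives

$$EF_y(Z(\sigma))+cyA(y)\le Cy+C\nu(l+2)A^*\le Cy(1+A^*/K).$$

The constants do not depend on $K$ once $n$ is large. Fixing $K$ large, we obtain $A^*\le C$. The case $l=0$, together with $v\le CV\le CF_y$ at an exit, and the same argument at the upper boundary, then give

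$$E[v(Z(\sigma));\sigma<2]=O(\nu).\tag{1.5}$$

Let $\psi(t,\cdot)$ be the $N(0,1-t)$ density, with $\psi=0$ for $t\ge1$. Then $\psi-v$ is the bounded solution of $H\varphi=0$ in $\Omega'$ that has boundary values $\psi$ and vanishes for $t\ge1$. By (1.4), Fact 2, and Lemma 1.1(b), $L(\psi-v)$ is $O(\nu^2)$ away from the boundaries and $O(\nu^2+\nu^2\delta^{-3}V_x)$ near them. Its expected integral up to $\sigma$ is therefore $O(\nu^2\sum_y y^{-1})=O(\nu)$. The first coordinate of $Z(2)$ exceeds 1, so Dynkin's formula and (1.5) yield

$$E[\psi(Z(\sigma));\sigma<2]=(2\pi)^{-1/2}(1-\Phi(\Omega'))+O(\nu).\tag{1.6}$$

Put $\psi_n(s,x)=n^{1/2}P\{\Pi(1)=n\mid X(s)=x\}$ for $s<1$, and $\psi_n=0$ otherwise. For attainable $x$ with $|x|\asymp1$ we have $\psi_n(s,x)=\psi(s,x)+O(\nu)$. Indeed, if $1-s\le n^{-1/4}$, both terms are $O(\nu)$ by Bernstein's inequality. Otherwise Stirling's formula shows that their ratio is $1+O(\nu(1-s)^{-2})$, and $(1-s)^{-2}\psi(s,x)$ is bounded. Replacing $s$ by $s+\nu x/3$ in $\psi$ costs another $O(\nu)$.

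By the strong Markov property, the conditional probability of an exit is

$$E[\psi_n(\sigma,X(\sigma));\sigma<2]/\psi_n(0,0).$$

By (1.6) and Stirling's formula this equals $1-\Phi(\Omega')+O(\nu)$. Finally, $\Phi(\Omega')=\Phi(\Omega^\tau)+O(\nu)$ by Fact 1. ∎

## 2. Rates of convergence for boundaries with a given modulus.

We now estimate the effect of the shear on $\Phi$.

**THEOREM 2.1.** *Let $\omega$ be a modulus with $\omega(h)\le Mh^{1/2}$. Let $w_1,w_2$ have modulus $\omega$ and take values in $[1/M,M]$. Then, for $\xi_n=\alpha_n$ and for $\xi_n=u_n$,*

$$|\Delta(\xi_n;w_1,w_2)|\le Cn^{-1/2}(1+I_n(\omega)),\qquad n\ge1,$$

*where $C$ depends only on $M$. The same holds if one of the two boundaries is infinite.*

**FACT 3** (Hadamard's variational formula). *If the lower boundary of a corridor moves smoothly with velocity $\dot g$, then*

$$\dot\Phi=-(\pi/2)^{1/2}\int_0^1(p_xv_x)(t,g(t))\,\dot g(t)\,dt.$$

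This is Green's formula: $\dot v$ has boundary values $-v_x\dot g$, and the density of the exit time through $g$ is $\frac12p_x$. By (1.1), the shear has velocity $\dot g=-gg'$. Thus the lower boundary $g$ of $\Omega^\tau$ contributes

$$(\pi/2)^{1/2}\int_0^1(p_xv_x)(t,g(t))\,g(t)g'(t)\,dt\tag{2.1}$$

to $d\Phi(\Omega^\tau)/d\tau$.

We shall divide by spatial derivatives, so we first make them positive. Choose $C_0$ so large that $(v+C_0V)_x\asymp V_x$ and $(p+C_0V^*)_x\asymp V_x^*$ for $|t|\le5$ and $\delta\le2\delta_0$. Call $(\bar p,\bar v)$ a *basic pair* if

$$\bar p\in\{V^*,\,p+C_0V^*\},\qquad\bar v\in\{V,\,v+C_0V\}.$$

Any expression bilinear in $(p,v)$ is a fixed linear combination of its values at the four basic pairs. For a basic pair put

$$m=\bar p_x\bar v_x,\qquad b=\frac{\bar v_{xx}}{\bar v_x},\qquad d=\frac{\bar v}{\bar v_x},\qquad d^*=\frac{\bar p}{\bar p_x},$$

$$J=\tfrac12(\bar p\bar v_x-\bar p_x\bar v)=\tfrac12m(d^*-d).$$

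Lemma 1.1 gives $d\asymp\delta$ and $|b|\le C\varepsilon(\delta)/\delta$. Integrating $d_x=1-db$ from the boundary, and arguing in the same way for $d^*$, we get

$$d,\,d^*=\delta\{1+O(\varepsilon(\delta))\},\qquad|Jb^2|\le Cm\,\varepsilon^3(\delta)/\delta.\tag{2.2}$$

**LEMMA 2.1.** *For every basic pair and $0\le y\le\delta_0$,*

$$\int_{-2}^3m(t,g(t)+y)\,dt\le C.$$

**PROOF.** By Lemma 1.1(a) and continuity, it suffices to treat $0<y\le\delta_0/4$. Let $\zeta(t)\ge0$ be a fixed smooth function equal to 1 on $[-2,3]$ and supported in $(-3,4)$. Both $V^*$ and $F_y$ vanish on the boundary, so $\iint V^*H(\zeta F_y)=0$.

We have $V^*\le C$ on the support of $F_y$, and $\int F_y\,dx\le Cy$ by (1.3). Hence (1.2) gives

$$y^{-1}\iint_{y\le\delta\le2y}\zeta V^*V_x\le Cy.$$

In this region $V^*V_x\asymp y\,m(t,g(t)+y)$, and the lemma follows. ∎

Fix a smooth $0\le\chi_0(t)\le1$ equal to 1 on $[0,1]$ and supported in $(-1,2)$, and put $\chi=\chi_0\chi_1$. Double integrals are over $\{\delta>0\}$.

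**LEMMA 2.2.** *For every basic pair,*

$$\int\chi_0(t)\,m(t,g(t))\,g(t)g'(t)\,dt=\iint\chi Jb^2\,dx\,dt+O(1).\tag{2.3}$$

**PROOF.** If $\rho_t+j_x=0$ and $\zeta$ is smooth with compact support, then

$$\iint(\rho\zeta_t+j\zeta_x)=\int[\zeta(g'\rho-j)](t,g(t))\,dt.\tag{2.4}$$

The heat equations give $m_t+j_x=0$ with

$$j=\tfrac12(\bar p_x\bar v_{xx}-\bar p_{xx}\bar v_x)=mb-\tfrac12m_x.$$

Differentiating $\bar p=\bar v=0$ along the boundary shows that $\bar v_{xx}=2g'\bar v_x$ and $\bar p_{xx}=-2g'\bar p_x$ there. Thus $j=2g'm$ on the boundary.

Apply (2.4) with $\rho=m$ and $\zeta=x\chi$. Terms containing $\chi_x$ are supported where $\delta\asymp1$ and are bounded. The term containing $m\chi_t$ is bounded by Lemma 2.1. So is $\iint\chi m_x$, after an integration by parts. Therefore the left side of (2.3) equals

$$-\iint\chi mb+O(1).\tag{2.5}$$

Next, $(\bar p\bar v)_t=-J_x$, and the logarithmic derivative $b$ satisfies Burgers' equation $b_t=-\frac12(b_x+b^2)_x$. Since $\bar v_{xxx}=\bar v_x(b_x+b^2)$,

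$$Jb_x+\tfrac12(\bar p\bar v)_x(b_x+b^2)=\bar p\bar v_{xxx}-Jb^2.$$

Combining these three relations gives

$$mb+Jb^2=-(\bar p\bar vb)_t+\big[\bar p\bar v_{xx}-Jb-\tfrac12\bar p\bar v(b_x+b^2)\big]_x.\tag{2.6}$$

Both differentiated expressions vanish on the boundary. Multiply by $\chi$ and integrate. The terms containing $\chi_x$ are again bounded. The term containing $\chi_t$ is bounded by Lemma 2.1, because $|\bar p\bar vb|\le Cm$. Hence $\iint\chi(mb+Jb^2)=O(1)$, which with (2.5) proves (2.3). ∎

**PROOF OF THEOREM 2.1.** The product $p_xv_x$ vanishes for $t\notin[0,1]$. So bilinearity, (2.2), and Lemmas 2.1 and 2.2 show that (2.1) is at most

$$C\int_0^1\varepsilon^3(r)\,dr/r\tag{2.7}$$

in absolute value. The same holds for the upper boundary.

Extend each finite $w_i$ to $\mathbb R$ by constants. Convolve it with a smooth probability kernel of fixed shape supported in $[-r_0^2,r_0^2]$, where $r_0=K_1\nu$. This changes $w_i$ by at most $Mr_0$ and preserves its modulus. The new derivative is at most $CM/r_0\le1/(2\nu)$ in absolute value, if $K_1$ is a large constant.

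Put $e(r)=\omega(r^2)/r$ for $r\ge r_0$ and $e(r)=CMr/r_0$ for $r<r_0$. The smoothed curves have the gauge

$$\varepsilon(r)=\max\Big\{r^\gamma,\ \sup_{0<r'\le1}e(r')\min(r/r',r'/r)^\gamma\Big\}.$$

Bounding the cube of the supremum by a sum over dyadic blocks, we see that (2.7) is $O(1+I_n(\omega))$.

Shift the smoothed curves inwards and outwards by $Mr_0$. This gives two corridors, one inside and one outside the original boundaries. For each of them, Theorem 1.1 and integration of (2.7) in $\tau$ bound the error by $C\nu(1+I_n(\omega))$. Their Brownian probabilities differ by $O(\nu)$, by Fact 1. ∎

## 3. Lower bounds and lacunary weights.

Theorem 2.1 is sharp for each modulus that it covers.

**THEOREM 3.1.** *Let $\omega$ be a modulus with $\omega(h)=O(h^{1/2})$. There are a function $w:[0,1]\to[\frac12,\frac32]$ with modulus $\omega$ and a constant $c=c(\omega)>0$ such that, for all large $n$,*

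$$\min\{|\Delta(\alpha_n;w)|,\ |\Delta(u_n;w)|\}\ge cn^{-1/2}(1+I_n(\omega)).$$

The examples have the form

$$w(s)=w_0+\sum_{j\ge0}\lambda_j2^{-j/2}\sin(2^js),\qquad w_0>\sum_{j\ge0}|\lambda_j|2^{-j/2}.\tag{3.1}$$

Put $S_n=\sum_{2^j\le n}\lambda_j^2\lambda_{j+1}$.

**THEOREM 3.2.** *Let $w$ be as in (3.1), with $\lambda_j\to0$. Then $a\mapsto P\{B\le w+a\}$ has a derivative $f>0$ at $a=0$, and as $n\to\infty$,*

$$n^{1/2}\Delta(\alpha_n;w)=\frac{2-\sqrt2}{12}\,fS_n+O(1)+o\Big(\sum_{2^j\le n}|\lambda_j|^3\Big),$$

$$n^{1/2}\Delta(u_n;w)=-\frac{2-\sqrt2}{6}\,fS_n+O(1)+o\Big(\sum_{2^j\le n}|\lambda_j|^3\Big).$$

We prove both theorems by evaluating the right side of (2.3). For a basic pair let

$$\mu(y)=\int\chi_0(t)\,m(t,g(t)+y)\,dt.$$

**LEMMA 3.1.** *For $0<y\le\delta_0$ we have $\mu(y)=\mu(0)+O(\varepsilon(y))$.*

**PROOF.** By Lemma 2.1 we may suppose that $\varepsilon=\varepsilon(y)$ is small. Smooth $g$ on the time scale $y^2$ to get $g_y$, with $|g_y-g|\le\varepsilon y$ and $|g_y'|\le C\varepsilon/y$. Let $\theta$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Apply (2.4) with

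$$\rho=2\bar p\bar v_x,\qquad j=\bar p\bar v_{xx}-m,\qquad\zeta=\chi_0(t)\,\theta((x-g_y(t))/y).$$

The right side is $\mu(0)$. On the support of $\zeta_x$ we have $j=-m(t,g(t)+y)(1+O(\varepsilon))$, by Lemma 1.1. So $\iint j\zeta_x=\mu(y)+O(\varepsilon)$. Finally, $|\rho|\le C\delta m$, and Lemma 2.1 gives $\iint\rho\zeta_t=O(\varepsilon+y^2)=O(\varepsilon)$. ∎

Now put $k_j=2^j$ and $a_j=\lambda_jk_j^{-1/2}$, where $|\lambda_j|\le M$. Let $2^N\le n$, and let

$$g_0(s)=\text{const}+\sum_{j=0}^Na_j\sin(k_js),\qquad|s|\le3.$$

Extend $g_0$ to $\mathbb R$ by multiplying the sum by a fixed smooth cutoff. Assume that $-M\le g_0\le-1/M$ and $|g_0'|\le1/(2\nu)$. Take as lower boundary $g=g_0^\tau$, with $|\tau|\le\nu$. Summing the bounds $|a_j|\min(2,k_jr^2)$ shows that $g_0$ and $g$ have the gauge

$$\varepsilon(r)=C\max\Big\{r^\gamma,\ \max_{j\le N}|\lambda_j|\min\big(rk_j^{1/2},\,r^{-1}k_j^{-1/2}\big)^\gamma\Big\}.\tag{3.2}$$

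With $z_j=k_j^{1/2}y$, define

$$G^\pm(s,y)=\text{const}+\sum_{j\le N}a_je^{-z_j}\sin(k_js\pm z_j).$$

These functions equal $g_0$ at $y=0$ for $|s|\le3$, and $G_s^\pm=\mp\frac12G_{yy}^\pm$. From (3.2),

$$|G^\pm_{yy}|\le C\varepsilon(y)/y,\qquad|G^\pm_{sy}|\le C\varepsilon(y)/y^2.\tag{3.3}$$

Put $q(z)=e^{-z}\sin z-z(e^{-z}\sin z)'$, so that $q(z)=O(z^2)$ at zero, and let

$$T(s,y)=\Big(2\sum_{j\le N}a_jk_je^{-z_j}\cos(k_js+z_j)\Big)^2\ \sum_{j\le N}a_jq(z_j)\cos(k_js).\tag{3.4}$$

**LEMMA 3.2.** *Let $\nu\le y\le\delta_0$, let $\varepsilon=\varepsilon(y)$ be sufficiently small, and put $\Lambda=\varepsilon^{-1/4}$. For every basic pair and $-1\le t_0\le2$,*

$$(Jb^2/m)(t_0,g(t_0)+y)=T(t_0-\tau g(t_0),y)+O(\varepsilon^{16/5}/y).$$

*Moreover, $m(t,g(t)+y)$ varies by a factor $1+O(\varepsilon^{1/5})$ on $|t-t_0|\le7\Lambda^2y^2$.*

**PROOF.** Move $(t_0,g(t_0))$ to the origin, and divide space by $y$ and time by $y^2$. Rescale $g_0$ and $G=G^+$ in the same way around $s_0=t_0-\tau g(t_0)$. In these units $g(0)=g_0(0)=0$ and

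$$g(t)=g_0(t-\hat\tau g(t)),\qquad|\hat\tau|=|\tau|/y\le1.$$

The gauge is $O(\varepsilon\Lambda^\gamma)$ on all scales between $c\Lambda^{-1}$ and $C\Lambda$. We work in the rectangle

$$\mathcal R=\{|t|\le7\Lambda^2,\ \Lambda^{-1}\le x\le\Lambda\}.$$

Since $y\le\varepsilon^{10}$, Lemma 1.1 applies there. On $\mathcal R$ we have $|g|\le C\varepsilon\Lambda^{1+\gamma}\le\Lambda^{-2}$. Hence $\delta\asymp x$ and

$$|g-g_0|\le C\varepsilon\Lambda^{\gamma-1}.\tag{3.5}$$

Normalize $\bar v$ by $\bar v_x(0,\Lambda)=1$. Integrate the derivatives of $\log\bar v_x$, first along $x=\Lambda$ and then vertically. Lemma 1.1(b) gives $\bar v_x=1+O(\varepsilon\Lambda^{2\gamma})$ on $\mathcal R$. The same holds for $\bar p_x$, which proves the assertion about $m$. By (2.2),

$$\bar v=x-g(t)+O(\varepsilon\Lambda^{2\gamma}x).$$

Compare $\bar v$ with $\ell(t,x)=x-G(t,x)+xG_x(0,\Lambda)$. By (3.3), on $\mathcal R$,

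$$G-g_0-xG_x=O(\varepsilon\Lambda^\gamma x),\qquad G_x-G_x(0,\Lambda)=O(\varepsilon\Lambda^{2\gamma}).$$

With (3.5), this shows that $Y=\bar v-\ell$ satisfies $HY=0$ and $|Y|\le C\varepsilon\Lambda^{2\gamma}x$ on $\mathcal R$.

Write $Y=Y_1+Y_2$, where $Y_1$ is the bounded solution with the values of $Y$ on the side $x=\Lambda^{-1}$ and zero on the rest of the parabolic boundary. Then $Y_1$ is $O(\varepsilon\Lambda^{2\gamma-1})=O(\varepsilon^{6/5})$, and so are its derivatives at $(0,1)$.

The function $Y_2$ extends by odd reflection across $x=\Lambda^{-1}$. Fact 2 gives $|\partial_x^jY_2|\le C\varepsilon\Lambda^{1+2\gamma-j}$ for $t=0$, $\Lambda^{-1}\le x\le1$, and $j=1,2$. Also $(Y_2-x\partial_xY_2)_x=-x\partial_x^2Y_2$. It follows that both $Y_{xx}$ and $Y-xY_x$ are $O(\varepsilon^{6/5})$ at $(0,1)$. At that point, therefore,

$$b=-G^+_{xx}+O(\varepsilon^{6/5}),\qquad d-1=G_x^+-G^++O(\varepsilon^{6/5}).$$

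Time reversal gives $d^*-1=G_x^--G^-+O(\varepsilon^{6/5})$. All three main terms are $O(\varepsilon)$. Substituting them into $Jb^2/m=\frac12(d^*-d)b^2$ and undoing the scaling gives (3.4) with the stated error. ∎

**PROPOSITION 3.1.** *For the boundary $g=g_0^\tau$ above, with $p_xv_x$ evaluated at $(t,g(t))$,*

$$\int_0^1p_xv_x\,gg'\,dt=\frac{2-\sqrt2}{4}\Big(\int_0^1p_xv_x\,dt\Big)\sum_{j<N}\lambda_j^2\lambda_{j+1}+O\Big(1+\sum_{j\le N}|\lambda_j|^{16/5}\Big).$$

**PROOF.** Let $\overline T(y)$ be the mean of the periodic function $T(\cdot,y)$. We claim that, for a basic pair and $\nu\le y\le\delta_0/2$,

$$\int\chi_0\,(Jb^2)(t,g(t)+y)\,dt=\mu(0)\overline T(y)+O(\varepsilon^{16/5}(y)/y).\tag{3.6}$$

Since $|T|\le C\varepsilon^3/y$, this follows from (2.2) and Lemma 2.1 unless $\varepsilon=\varepsilon(y)$ is small.

When it is small, delete from both sums in (3.4) the terms with $z_j<\Lambda^{-1}$. This changes $T$ uniformly by $O(\varepsilon^3\Lambda^{\gamma-1}/y)=O(\varepsilon^{16/5}/y)$. What remains has a period between $\pi\Lambda^2y^2$ and $2\pi\Lambda^2y^2$, and its $s$-derivative is $O(\varepsilon^3/y^3)$.

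Cover the support of $\chi_0$ by consecutive intervals whose length is this period. On each of them:

- the shift $\tau g(t)$ varies by $O(\varepsilon\Lambda^{1+\gamma}y^2)$;
- the cutoff $\chi_0$ varies by $O(\varepsilon)$;
- the function $m(t,g(t)+y)$ varies by a factor $1+O(\varepsilon^{1/5})$.

Average over each interval, using Lemma 3.2, and add the errors by Lemma 2.1. This gives (3.6) with $\mu(y)$ in place of $\mu(0)$. Lemma 3.1 completes the proof of the claim.

The ranges $y<\nu$ and $y>\delta_0/2$ contribute $O(1)$ both to $\iint\chi Jb^2$ and to $\int_0^\infty\overline T$. For the first range this holds because $\varepsilon(y)\le C(y/\nu)^\gamma$ there. By (3.2) and (3.6),

$$\iint\chi Jb^2=\mu(0)\int_0^\infty\overline T(y)\,dy+O\Big(1+\sum_{j\le N}|\lambda_j|^{16/5}\Big).\tag{3.7}$$

A signed sum of three powers of two vanishes only if two of the powers are equal and the third is their sum. Hence $\overline T(y)=\sum_{j<N}a_j^2a_{j+1}k_j^2T_0(z_j)$, where

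$$T_0(z)=e^{-2z}\cos(2z)\,q(\sqrt2z)+4e^{-(1+\sqrt2)z}\cos((\sqrt2-1)z)\,q(z).$$

The Laplace transform of $q$ is $\hat q(z)=(2z+4)/(z^2+2z+2)^2$. Therefore

$$\begin{aligned}\int_0^\infty T_0&=2^{-1/2}\operatorname{Re}\hat q\big(\sqrt2(1-i)\big)+4\operatorname{Re}\hat q\big(1+\sqrt2-i(\sqrt2-1)\big)\\&=\frac{5\sqrt2-7}{18}+\frac{2\sqrt2-1}{9}=\frac{\sqrt2-1}{2}.\end{aligned}$$

Also $a_j^2a_{j+1}k_j^{3/2}=2^{-1/2}\lambda_j^2\lambda_{j+1}$. Insert these values in (3.7), apply Lemma 2.2, and combine the four basic pairs. ∎

**PROOF OF THEOREM 3.2.** At first suppose only that $|\lambda_j|\le M$ and $1/M\le w_0\pm\sum|a_j|\le M$. Truncate (3.1) at the largest $N$ with $2^N\le n/K_1^2$, and shift the result up and down by $C\nu$. For a large constant $K_1$ and a suitable $C$, this gives two curves that enclose $w$ and have slopes at most $1/(2\nu)$. Let $\tilde w$ be either of them, extended to $\mathbb R$ as above.

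For a positive regular curve $g$, let $f(g)$ be the derivative of $P\{B\le g+a\}$ at $a=0$. Facts 1 and 3 give

$$f(g)=(\pi/2)^{1/2}\int_0^1(p_xv_x)(t,g(t))\,dt,\qquad c\le f(g)\le C.$$

Reflection turns the upper boundary $\tilde w^\tau$ into the lower boundary $(-\tilde w)^{-\tau}$. It reverses the sign of $\tau$ and that of the cubic sum. Hence (2.1) and Proposition 3.1 give, for $|\tau|\le\nu$,

$$\frac d{d\tau}P\{B\le\tilde w^\tau\}=\frac{2-\sqrt2}{4}f(\tilde w^\tau)S_n+O(R_n),\qquad R_n=1+\sum_{2^j\le n}|\lambda_j|^{16/5}.$$

By Theorem 1.1 and Fact 1, $n^{1/2}\Delta(\xi_n;w)$ lies between two numbers of the form

$$\kappa\,\frac{2-\sqrt2}{12}\,\bar fS_n+O(R_n).\tag{3.8}$$

Here $\kappa=1$ for $\alpha_n$, $\kappa=-2$ for $u_n$, and $\bar f\in[c,C]$ is an average of values $f(\tilde w^\tau)$.

Now let $\lambda_j\to0$. Consider any sequence of truncated, shifted, and sheared curves of the above kind, with $N\to\infty$ and arbitrary shifts tending to zero. Their gauges (3.2) are bounded by one function that tends to zero at the origin.

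Lemma 1.1 gives $V_x/V\ge c/\delta$, and so $v\le CV\le C\delta^c$ near the boundary. The same bound holds for $p$. By the maximum principle and Fact 2, $p$, $v$, and their derivatives converge along the sequence at each fixed small distance $y$ from the boundary. Lemma 3.1, combined over the basic pairs, shows that the values of $f(\cdot)$ converge too. Interlacing two sequences shows that the limit $f>0$ does not depend on the sequence.

Thus $\bar f\to f$ in (3.8). Integrating $f(\cdot)$ over vertical shifts of the partial sums of (3.1), and letting $N\to\infty$, gives

$$P\{B\le w+a\}-P\{B\le w\}=a(f+o(1)),\qquad a\to0.$$

Finally, $R_n=O(1)+o(\sum_{2^j\le n}|\lambda_j|^3)$. ∎

**PROOF OF THEOREM 3.1.** If $I_n(\omega)$ is bounded, take $w\equiv1$. We have $\sup u_n=\sup\alpha_n$, and the expansion of Smirnov (1944) gives $\Delta(\xi_n;1)\sim\frac23e^{-2}n^{-1/2}$.

Suppose that $I_n(\omega)\to\infty$. The numbers $e_j=2^{j/2}\omega(2^{-j})$ are bounded, and

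$$e_i\le2^{|i-j|/2}e_j,\qquad1+I_n(\omega)\asymp1+\sum_{2^j\le n}e_j^3.$$

Call $i$ a *peak* if $e_l\le2^{|l-i|/4}e_i$ for all $l$. Comparing each peak with the nearest one on the same side of $j$ gives

$$\sum_{i\text{ peak}}e_i2^{-|i-j|/2}\le Ce_j.\tag{3.9}$$

On the other hand, for each $j$, an index $i$ maximizing $e_i2^{-|i-j|/4}$ is a peak and satisfies $e_j\le e_i2^{-|i-j|/4}$. Hence

$$\sum_{2^j\le n}e_j^3\le C+C\sum_{i\text{ peak},\ 2^i\le n}e_i^3.\tag{3.10}$$

In (3.1) take $w_0=1$. Put $\lambda_j=\eta e_j$ if $j$ or $j-1$ is a peak, and $\lambda_j=0$ otherwise. If $2^{-j-1}<h\le2^{-j}$, then (3.9) gives

$$|w(s+h)-w(s)|\le2^{1-j/2}\sum_i\lambda_i2^{-|i-j|/2}\le C\eta\,\omega(h).$$

So for small $\eta>0$ the function $w$ has modulus $\omega$ and takes values in $[\frac12,\frac32]$. By (3.10),

$$S_n\ge c\eta^3I_n(\omega)-C,\qquad R_n\le C+C\eta^{16/5}I_n(\omega).$$

The constants here and in (3.8) do not depend on $\eta$. Fix $\eta$ small enough. Then (3.8) gives $\Delta(\alpha_n;w)\ge c\nu I_n(\omega)$ and $\Delta(u_n;w)\le-c\nu I_n(\omega)$ for all large $n$. ∎

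## 4. Applications to weighted suprema.

The following test holds for every modulus.

**THEOREM 4.1.** *Let $\omega$ be a modulus, and let $\xi_n=\alpha_n$ or $\xi_n=u_n$. Then*

$$P\Big\{\sup_{0\le s\le1}\frac{\xi_n(s)}{w(s)}\le x\Big\}-P\Big\{\sup_{0\le s\le1}\frac{B(s)}{w(s)}\le x\Big\}=O(n^{-1/2})\tag{4.1}$$

*for every $x>0$ and every strictly positive $w$ on $[0,1]$ with modulus $O(\omega)$ if and only if*

$$\int_0^1\frac{\omega^3(h)}{h^{5/2}}\,dh<\infty.\tag{4.2}$$

*Under (4.2), the relation (4.1) holds uniformly for $x$ in compact subsets of $(0,\infty)$, and also with $|\xi_n|$ and $|B|$ in place of $\xi_n$ and $B$.*

**PROOF.** Condition (4.2) says that $\sum e_j^3<\infty$. It implies $\omega(h)=O(h^{1/2})$, so Theorem 2.1 applies to the boundary $xw$. If (4.2) fails, then $\sum\min(1,e_j)^3=\infty$. Theorem 3.1, applied to the modulus $\min(\omega(h),h^{1/2})$, gives a weight for which (4.1) fails at $x=1$. ∎

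**REMARK 4.1.** Let $\omega(h)\asymp h^{1/2}(\log(e/h))^{-\beta}$. By Theorems 2.1 and 3.1, the worst one-sided error over boundaries with modulus $\omega$ and values in $[\frac12,\frac32]$ has the order

$$\begin{cases}n^{-1/2},&\beta>1/3,\\ n^{-1/2}\log\log n,&\beta=1/3,\\ n^{-1/2}(\log n)^{1-3\beta},&0\le\beta<1/3.\end{cases}$$

For any modulus with $\omega(h)\ge ch^{1/2}$ the order is $n^{-1/2}\log n$, by (0.2) and Theorem 3.1. At the threshold, the weight (3.1) with $\lambda_j=(j+1)^{-1/3}$ satisfies

$$\Delta(\alpha_n;w)\sim\frac{2-\sqrt2}{12}\,f\,\frac{\log\log n}{n^{1/2}},\qquad\Delta(u_n;w)\sim-2\Delta(\alpha_n;w).$$

**REMARK 4.2.** We have proved the necessity of (4.2) for one-sided suprema only. In a symmetric corridor the cubic terms of the two boundaries have opposite signs, so our examples give no lower bound there. Weights that vanish at 0 or 1 are not covered.

## APPENDIX

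**PROOF OF LEMMA 1.1.** Let $W$ be a Wiener process. For $t_1\ge\max(t,M)$ put

$$V(t,x)=E\big[x+W(t_1-t)-g(t_1);\ x+W(s-t)>g(s)\text{ for }t\le s\le t_1\big].$$

This does not depend on $t_1$. It solves $HV=0$ for $\delta>0$, vanishes for $\delta\le0$, and is nondecreasing in $x$. It can only increase when $g$ is lowered. Comparing $g$ with constants and with its own translates gives

$$x-\max g\le V(t,x)\le x-\min g\qquad(\delta>0),\tag{A.1}$$

$$V(t+h,x)\le V(t,x+a)\quad\text{if }a\ge\sup|g(\cdot+h)-g|.\tag{A.2}$$

(a) Fix $(t,x)$, and take $h=c\delta^2$ with $M(2h)^{1/2}=\delta/8$. Put $D(s,a)=V(s,x+a)-V(s,x-a)$. Harnack's inequality for $V_x$ gives

$$cD(t+h,\delta/2)\le\delta V_x(t',x')\le CD(t-h,\delta/4)$$

for $|t'-t|\le h/2$ and $|x'-x|\le\delta/2$. By (A.2), $D(t-h,\delta/4)\le D(t+h,\delta/2)$. Hence all values of $V_x$ in this box are comparable. A chain of such boxes proves the comparability asserted in (a), and integration in $x$ gives $V\ge c\delta V_x$.

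Starting from $(t,x)$, the Wiener process has probability at least $c$ of reaching the boundary within time $\delta^2$ and before rising by $\delta$. Optional stopping and (A.2) give

$$V(t,x)\le(1-c)V(t,x+(M+1)\delta),$$

and so $V\le C\delta V_x$. By (A.1), $V\asymp1$ at $\delta=2M$, whence $V_x\asymp1$ for $\delta\asymp1$. Thus $V_x>0$ in the interior, and Hopf's lemma gives the same on the boundary.

(b) For $\delta\le4\delta_0$ we have $|x|\ge1/(2M)$, so $0\le v\le\psi\le C$. The maximum principle in this strip gives $v\le CV$. By Fact 2 and (a), for $\varphi=v$ or $V$,

$$|\partial_x^j\varphi|\le C\delta^{1-j}V_x\qquad(0<\delta\le3\delta_0,\ 0\le j\le8).\tag{A.3}$$

It remains to gain the factor $\varepsilon(\delta)$ when $j\ge2$ and $\delta<\delta_0$.

Let $a=r\varepsilon(r)\le\delta_0/4$. We claim that

$$|\varphi(t+r^2,x)-\varphi(t,x)|\le CaV_x(t,x),\qquad2a\le\delta\le2\delta_0.\tag{A.4}$$

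For $V$ this follows from (A.2). For $v$ it holds on $\delta=2a$ by $v\le CV$, (A.2), and (a). It holds on $\delta=2\delta_0$ by (A.3), since $r^2\le a$. It is trivial for $t\ge1$. Both the difference and $V_x$ are annihilated by $H$, so the maximum principle proves (A.4).

Let $A$ be the supremum of $\delta|\varphi_t|/(\varepsilon(\delta)V_x)$ over $t\ge-5$ and $0<\delta\le2\delta_0$. It is finite, because $g$ is smooth, $V_x>0$ on the boundary, and $\varphi_t=0$ for $t\ge M$. By (A.3) the ratio is at most $C$ for $\delta\ge\delta_0$.

For $\delta<\delta_0$ take $r=\eta\delta$ with $\eta$ small. Use (A.4), and apply Fact 2 to $\varphi_t$ in order to bound $\varphi_{tt}$. This gives

$$\begin{aligned}|\varphi_t(t,x)|&\le r^{-2}|\varphi(t+r^2,x)-\varphi(t,x)|+r^2\sup_{t\le s\le t+r^2}|\varphi_{tt}(s,x)|\\&\le C(\eta^{-1-\gamma}+\eta^2A)\,\varepsilon(\delta)\delta^{-1}V_x.\end{aligned}$$

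Fixing $\eta$ small gives $A\le C$. Since $\varphi_{xx}=-2\varphi_t$, this settles $j=2$. Fact 2, applied to $\varphi_{xx}$, gives the higher derivatives. ∎

**PROOF OF LEMMA 1.2.** Let $a=Ay$, where $A$ is a large constant. Put

$$V^a(t,x)=V(t,x+a),\qquad\rho=V/V^a,\qquad Q=V^a\rho(1-\rho).$$

Since $HV=HV^a=0$, we have $HQ=-V^a\rho_x^2\le0$. Moreover,

$$\rho_x=\rho\,(V_x/V-V^a_x/V^a).$$

Choose $A$ large, using Lemma 1.1(a). Then $\rho_x\ge c/y$ and $V^a\asymp yV_x$ for $y\le\delta\le2y$, so $HQ\le-cV_x/y$ there. The same lemma gives $Q\ge cV$ for $\delta\le2y$, and everywhere

$$Q\le\min(V,V^a-V)\le C\min(\delta,y)V_x.$$

Each of $V$, $V^a$, and $V^a-V$ is a positive solution whose values are comparable throughout a parabolic box of size $c\delta$. Since $Q=V(V^a-V)/V^a$, Fact 2 gives $|\partial_t^i\partial_x^jQ|\le C\delta^{-2i-j}Q$ for $i+j\le4$.

Take $F_y=\chi_1Q$. Where $\chi_1$ is not locally constant, $\delta\asymp1$, and so $Q$ and its derivatives are $O(y)$. This proves (1.2) and (1.3). ∎

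## REFERENCES

ATHANASOPOULOS, I., CAFFARELLI, L. and SALSA, S. (1996). Caloric functions in Lipschitz domains and the regularity of solutions to phase transition problems. *Ann. of Math.* **143** 413–434.

BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

BOROVKOV, K. A. (1982). Rate of convergence in a boundary problem. *Theory Probab. Appl.* **27** 148–149.

CONSTANTIN, P., E, W. and TITI, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* **165** 207–209.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

EYINK, G. L. (1994). Energy dissipation without viscosity in ideal hydrodynamics, I. *Phys. D* **78** 222–240.

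KEENER, R. (2013). Improving Brownian approximations for boundary crossing problems. *Bernoulli* **19** 137–153.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df, I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

LIEBERMAN, G. M. (1996). *Second Order Parabolic Differential Equations.* World Scientific, Singapore.

NAGAEV, S. V. (1970). On the speed of convergence in a boundary problem, I. *Teor. Veroyatnost. i Primenen.* **15** 179–199.

SAKHANENKO, A. I. (1974). On the speed of convergence in a boundary problem. *Teor. Veroyatnost. i Primenen.* **19** 416–421.

SMIRNOV, N. V. (1944). Approximate laws of distribution of random variables from empirical data. *Uspekhi Mat. Nauk* **10** 179–206.

WILSON, E. B. and HILFERTY, M. M. (1931). The distribution of chi-square. *Proc. Nat. Acad. Sci. U.S.A.* **17** 684–688.
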